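# A Short Probabilistic Analysis of the Vehicle Routing Problem with Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Vehicle Routing Problem with Time Windows asks for the shortest set of tours by which capacitated vehicles, based at one depot, can serve every customer during a prescribed interval. Suppose the customers are independent and identically distributed, with bounded locations, and that their loads and time data are independent of the locations and have a continuous joint density. Bramel and Simchi-Levi proved that the optimal distance per customer then converges almost surely to $2\gamma E(d)$, where $E(d)$ is the mean distance to the depot and $\gamma$ is a machine scheduling constant. We give a short proof based on one observation: a fixed number of random jobs almost surely have an optimal schedule with time to spare. The proof needs no coupling of distributions, and it does not require the density to be continuous.

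## 1 Introduction

An instance of the Vehicle Routing Problem with Time Windows (VRPTW) consists of a depot and a set of customers, each with a load, a service duration and a *time window*. A solution divides the customers among round trips from the depot, so that no vehicle is overloaded and every service takes place within its window. The cost to be minimized is the total distance.

Bramel and Simchi-Levi (1996) expressed the asymptotic cost of a random instance in terms of the scheduling problem that remains when travel times are ignored. Federgruen and van Ryzin (1997) analyzed a general class of packing problems, with applications to such routing models, through sequences of linear programs. These papers also develop algorithms, and the second gives convergence rates. Our concern is only the limit theorem.

The difficulty in that theorem is that a vehicle, unlike a machine, needs time to pass from one customer to the next. Bramel and Simchi-Levi allow for this by lengthening every job, which changes the distribution of the jobs. To recover the original distribution they discard jobs by rejection sampling, add dummy jobs drawn from a residual density, and bound the discarded fraction using the continuity of the density.

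In this paper we dispense with that construction. We serve nearby customers in batches of a *fixed* size. Exact ties have probability zero, so a batch has an optimal schedule in which every job ends strictly before its due date, and this slack absorbs sufficiently short travel times. A second simplification is that the subadditive ergodic theorem, already used to define the scheduling constant, applies equally to the routing cost. Only expectations then need to be estimated, and the lower bound holds for each number of customers with no passage to a limit.

Several ingredients are borrowed. Inequality (3) below is an integral form of Lemma 3.1 of Bramel and Simchi-Levi (1996), who trace the technique to Simchi-Levi and Bramel (1990). The small subregions, the allowance for travel time and the conversion of machines into routes also come from the 1996 paper. Cutting a sample into blocks is the usual device in subadditive arguments, and starting jobs as early as possible is standard in scheduling. All of these steps are proved here. To our knowledge, the use of batches and slack in place of the coupling is new.

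The next section sets out the model and states the theorem.

## 2 The Model

Let $N=\{1,\ldots,n\}$ index the customers. Customer $k$ is located at $y_k\in\mathbb{R}^2$, at Euclidean distance $d_k=\|y_k\|$ from the depot, which is the origin. Its *parameters* form a point of
$$C=\{(w,e,s,l)\in[0,1]^4: e+s\le l\}.$$
It has load $w_k$ and requires an uninterrupted service of duration $s_k$ within $[e_k,l_k]$. Any number of vehicles may be used. They have capacity 1, move at unit speed, may wait, and may leave and reenter the depot at any time. We write $Z_n^*$ for the optimal total distance.

The same parameters describe a *job* with load $w_k$, release time $e_k$, processing time $s_k$ and due date $l_k$. A *schedule* assigns the jobs to machines. Each machine carries a total load of at most 1 and processes its jobs one after another, without interruption and within their windows. Let $M^*(S)$ be the least number of machines in a schedule of the set $S$, and let $M_n^*=M^*(N)$.

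Apart from elementary measure theory, we use one result, the independent case of the subadditive ergodic theorem.

**Kingman's theorem** (Kingman (1968)). *Let $X_1,X_2,\ldots$ be independent and identically distributed. Let $f$ be a nonnegative measurable function of finite lists such that $\mathbb{E}f(X_1)<\infty$ and, for all $n,m\ge1$,*
$$f(x_1,\ldots,x_{n+m})\le f(x_1,\ldots,x_n)+f(x_{n+1},\ldots,x_{n+m}).$$
*Then $f(X_1,\ldots,X_n)/n$ converges almost surely to $\inf_{m\ge1}\mathbb{E}f(X_1,\ldots,X_m)/m$.*

Two sets of jobs can be scheduled on separate machines, so $M^*$ is subadditive. For independent and identically distributed jobs we therefore have
$$\lim_{n\to\infty}\frac{M_n^*}{n}=\gamma\quad\text{(a.s.)},\qquad\text{where }\ \gamma=\inf_{m\ge1}\frac{\mathbb{E}M_m^*}{m}.\tag{1}$$

The following is Theorem 2.1 of Bramel and Simchi-Levi (1996), without their assumption that the density is continuous.

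**Theorem 2.1** *Suppose the locations $y_1,y_2,\ldots$ are independent draws from a compactly supported distribution $\mu$ on $\mathbb{R}^2$, and put $E(d)=\int\|y\|\,d\mu(y)$. Suppose the customer parameters are drawn, independently of one another and of the locations, from a distribution $\Phi$ on $C$ that has a density. With $\gamma$ as in (1),*
$$\lim_{n\to\infty}\frac1n Z_n^*=2\gamma E(d)\quad\text{(a.s.)}.$$

Section 3 contains the whole proof, a lower bound followed by a matching upper bound. Section 4 describes what happens without a density when $\mu$ has no atoms.

## 3 Proof of Theorem 2.1

Two sets of customers can be served by separate vehicles, and $Z_1^*=2d_1$ is bounded. Kingman's theorem therefore also gives
$$\lim_{n\to\infty}\frac{Z_n^*}{n}=z\quad\text{(a.s.)},\qquad\text{where }\ z=\inf_{n\ge1}\frac{\mathbb{E}Z_n^*}{n}.\tag{2}$$
We must show that $z=2\gamma E(d)$. We begin with the lower bound.

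**Lemma 3.1** *Under the assumptions of Theorem 2.1, $\mathbb{E}Z_n^*\ge 2\gamma nE(d)$ for every $n$. Hence $z\ge2\gamma E(d)$.*

**Proof.** For $r\ge0$ let $F_r=\{k\in N:d_k>r\}$. Fix an optimal solution, and let $V(r)$ be the number of its routes that visit $F_r$. The service intervals on these routes give a schedule of $F_r$, so $V(r)\ge M^*(F_r)$. A route whose farthest customer is at distance $\rho$ has length at least $2\rho$, and it is counted in $V(r)$ exactly when $r<\rho$. Thus
$$Z_n^*\ge2\int_0^\infty V(r)\,dr\ge2\int_0^\infty M^*(F_r)\,dr.\tag{3}$$
Given the locations, the jobs of $F_r$ are $|F_r|$ independent draws from $\Phi$. By (1), $\mathbb{E}M^*(F_r)\ge\gamma\,\mathbb{E}|F_r|=\gamma n\,\mathbb{P}(d_1>r)$. Now take expectations in (3) and use $\int_0^\infty\mathbb{P}(d_1>r)\,dr=E(d)$. ∎

For the upper bound we leave room for travel. For $\Delta>0$, let $M_\Delta(S)$ be the least number of machines in a schedule of $S$ in which consecutive jobs on a machine are separated by at least $\Delta$ units of idle time. Clearly $M^*(S)\le M_\Delta(S)\le|S|$. Put
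$$a_m(\Delta)=\mathbb{E}M_\Delta(\{1,\ldots,m\}).$$

**Lemma 3.2** *Under the assumptions of Theorem 2.1, for every $m\ge1$ and $\Delta>0$,*
$$z\le 2E(d)\,\frac{a_m(\Delta)}{m}+2\Delta.$$

**Proof.** Use a grid to divide the support of $\mu$ into finitely many subregions, say $t$, of diameter at most $\Delta$. In each subregion, group the customers in order of index into batches of size $m$. Fewer than $mt$ customers are left over in all. Give each of these its own vehicle, at a total cost of at most $2mt\,d_{\max}$, where $d_{\max}$ is the largest distance from the depot to a point of the support.

For each batch $B$, take a schedule attaining $M_\Delta(B)$ and replace each machine by a vehicle. The idle times suffice for travel within the subregion, so the resulting routes are feasible. Let $\underline d(B)=\min_{k\in B}d_k$. A route through $p\ge1$ customers of $B$ has length at most
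$$2(\underline d(B)+\Delta)+(p-1)\Delta\le2\underline d(B)+2p\Delta.$$
Summing over all routes,
$$Z_n^*\le2\sum_B\underline d(B)\,M_\Delta(B)+2n\Delta+2mt\,d_{\max}.$$

The batches depend only on the locations. Given the locations, each $M_\Delta(B)$ therefore has mean $a_m(\Delta)$. Also $\sum_B\underline d(B)\le\frac1m\sum_{k\in N}d_k$. Consequently
$$z\le\frac{\mathbb{E}Z_n^*}{n}\le2E(d)\,\frac{a_m(\Delta)}{m}+2\Delta+\frac{2mt\,d_{\max}}{n},$$
and we let $n\to\infty$. ∎

It remains to show that, in a batch of fixed size, sufficiently short idle times cost nothing. This is the only use of the density.

**Lemma 3.3** *If $\Phi$ has a density, then $\lim_{\Delta\downarrow0}a_m(\Delta)=\mathbb{E}M_m^*$ for each fixed $m$.*

**Proof.** The $4m$ parameters of jobs $1,\ldots,m$ have a joint density, so they almost surely avoid the finitely many hyperplanes
$$l_k=e_j+\sum_{i\in I}s_i,\qquad j,k\in\{1,\ldots,m\},\quad I\subseteq\{1,\ldots,m\}.\tag{4}$$
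Fix such an outcome and a schedule on $M_m^*$ machines. Keeping the order on each machine, start every job as soon as it is released and its predecessor, if any, is finished. By induction along the machine, no job moves later, so the schedule remains feasible.

Every completion time now has the form $e_j+\sum_{i\in I}s_i$. Since none of the equations (4) holds, every job ends strictly before its due date. Let $\sigma>0$ be the smallest of these $m$ margins.

For $0<\Delta\le\sigma/m$, postpone the $p$th job on each machine by $(p-1)\Delta$. All windows are still respected, and consecutive jobs are now separated by at least $\Delta$. Thus, almost surely, $M_\Delta(\{1,\ldots,m\})=M_m^*$ for all sufficiently small $\Delta$. These variables are at most $m$, so the lemma follows by bounded convergence. ∎

To finish, fix $m$ and let $\Delta\downarrow0$ in Lemma 3.2. By Lemma 3.3,
$$z\le2E(d)\,\frac{\mathbb{E}M_m^*}{m}.$$
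Taking the infimum over $m$ gives $z\le2\gamma E(d)$ by (1). Together with Lemma 3.1 and (2), this proves Theorem 2.1. ∎

## 4 The Role of the Density

The same argument identifies the limit for an arbitrary $\Phi$, provided $\mu$ has no atoms. Let $M_+(S)=\lim_{\Delta\downarrow0}M_\Delta(S)$ be the least number of machines when consecutive jobs must be separated by some positive idle time. This function is subadditive. Define $\gamma_+$ from it as in (1).

**Corollary 4.1** *In the setting of Theorem 2.1, let $\Phi$ be any distribution on $C$, and assume that $\mu$ has no atoms. Then $\lim_{n\to\infty}Z_n^*/n=2\gamma_+E(d)$ (a.s.).*

**Proof.** Neither (2) nor the proofs of Lemmas 3.1 and 3.2 use the density. The locations are almost surely distinct, so the schedules obtained from routes in Lemma 3.1 have positive idle times. That proof therefore gives $z\ge2\gamma_+E(d)$. By bounded convergence, $a_m(\Delta)\to\mathbb{E}M_+(\{1,\ldots,m\})$ as $\Delta\downarrow0$. Lemma 3.2 then gives $z\le2\gamma_+E(d)$ as before. ∎

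For example, let $(w,e,s,l)$ equal $(0,0,\tfrac12,\tfrac12)$ or $(0,\tfrac12,\tfrac12,1)$, each with probability $\tfrac12$. Two jobs can share a machine only if they are of different types, and then there is no idle time between them. Hence $\gamma=\tfrac12$ while $\gamma_+=1$. The assumption that $\Phi$ has a density therefore cannot simply be deleted from Theorem 2.1.
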